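# Private Mean Estimation on a Budget, in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private estimator of a high-dimensional mean must divide a fixed privacy budget among directions. The best division depends on the covariance of the data and on the norm that measures the error. Dagan et al. (2024) determined the optimal Euclidean error for known covariance and asked about general $\ell_p$ norms. We answer their question for Gaussian data, for every norm and every covariance, up to logarithmic factors. The cost of privacy is the value of a variance-adaptive allocation problem. We then attain the same error without knowing the covariance, as soon as $n\gtrsim d\log(1/\delta)/\varepsilon$, whereas learning the covariance privately takes about $d^{3/2}$ samples. Finally, we prove that this linear threshold is necessary in every norm, again up to logarithmic factors.

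## 1 Introduction

Releasing averages is a basic task of private data analysis. Consider a provider that scores each user's conversations on 1,000 criteria and wants to publish every average accurately. Some scores barely vary between users, some vary widely, and many move together. Noise that ignores this structure wastes most of the privacy budget.

Saha, Wagde and Kveton (2026) study a non-private problem of this kind. They divide $B$ queries to an LLM judge among items with score variances $\sigma_i^2$. Giving item $i$ a share proportional to $\sigma_i^2$ yields worst-case error $\tilde O\big(\sqrt{\sum_i\sigma_i^2/B}\big)$. Unknown variances cost little, because estimates that are correct within a constant factor already give a nearly optimal allocation.

We carry this idea from a query budget to a privacy budget. Two obstacles appear. With correlated data and a general norm, the allocation is a matrix with no closed form. Moreover, an allocation learned from the data is itself sensitive. *What is the best error in a given norm, and when can it be reached without knowing the covariance?*

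Dagan et al. (2024) pose the first half of this question for $\ell_p$ norms, and point out that without privacy it has been answered for all norms. For the second half, the generic approach is to learn the covariance privately within a constant factor. That requires about $d^{3/2}$ samples (Kamath et al., 2022; Brown et al., 2023).

**Informal Problem Statement.** Given a norm $\|\cdot\|$ on $\mathbb R^d$ and $n$ samples from $\mathcal N(\mu,\Sigma)$, output an $(\varepsilon,\delta)$-private $\hat\mu$ that makes $\|\hat\mu-\mu\|$ as small as possible. No bounds on $\mu$ or $\Sigma$ are supplied.

**Contributions.**

- **(C1). The Optimal Rate in Every Norm (Sec. 3).** Let $w(M)$ be the root mean square norm of $\mathcal N(0,M)$. For known $\Sigma$, the optimal error is, up to logarithmic factors,
$$\frac{w(\Sigma)}{\sqrt n}+\frac1{n\varepsilon}\min_{M\succ0}\,w(M)\sqrt{\operatorname{tr}(\Sigma M^{-1})}.$$
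The lower bound covers all private estimators, including biased ones (Thms. 2 and 3).
- **(C2). Unknown Covariance (Sec. 4).** For each norm, one estimator attains this rate at every $\Sigma$ once $n\varepsilon\gtrsim d\log(1/\delta)$ (Thm. 4).
- **(C3). The Threshold Is Sharp (Sec. 4.3).** In every norm, not knowing $\Sigma$ costs a factor $\tilde\Omega\big(\sqrt{d/(n\varepsilon)}\big)$ at some $\Sigma$ (Thm. 8). Our estimator matches this factor for all $\ell_p$ norms with $2\le p\le\infty$.

**Related Work.** Variance-proportional sampling goes back at least to Antos et al. (2010) and Carpentier et al. (2011). Aumüller et al. (2023) split a privacy budget among coordinates according to their variances. Their $\ell_p$ upper bounds do not exploit correlations. Nikolov and Tang (2024) optimize correlated Gaussian noise for a known bounded domain, and prove near-optimality among unbiased mechanisms in $\ell_p$, $p\ge2$. Our allocation problem is a distributional analogue of theirs.

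In the Euclidean norm, Dagan et al. (2024) obtain the privacy cost $\operatorname{tr}(\Sigma^{1/2})/(n\varepsilon)$ for known $\Sigma$, with a lower bound that loses $\log^2d$. Gaucher et al. (2026) show that an unknown covariance can force dimension-dependent Euclidean error. Thm. 8 is a separation of that kind for every norm, and we claim no priority for its Euclidean case.

In the Mahalanobis norm, Brown et al. (2021, 2023) and Duchi et al. (2023) need only about $d$ samples. We borrow their device of shaping the noise by a stable matrix that is never released. Their noise has covariance proportional to the empirical one, which in other norms can lose a factor $\sqrt d$ (Sec. 5). Other borrowed tools are credited where they are used.

## 2 Problem Setup

**Notation.** The norm $\|\cdot\|$ has dual $\|\cdot\|_*$. We write $|v|$ for the Euclidean norm and $|v|_M=\sqrt{v^\top M^{-1}v}$. Throughout, $g\sim\mathcal N(0,I_d)$, and $c,C$ are positive absolute constants that may change between lines. Define
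$$\ell(T)=(\mathbb E\|Tg\|^2)^{1/2},\qquad w(M)=\ell(M^{1/2}).$$
Then $\ell$ is a norm on $d\times d$ matrices and $\ell(T)=w(TT^\top)$. Adding independent Gaussians shows that $w$ is subadditive and increasing in the semidefinite order.

Let $\kappa\ge1$ be the least constant such that, for every matrix $A$,
$$\operatorname{tr}(A^\top H)\le\ell(H)\ \text{ for all }H\quad\Longrightarrow\quad(\mathbb E\|Ag\|_*^2)^{1/2}\le\kappa. \tag{1}$$
It is invariant under linear changes of coordinates and is at most the Gaussian $K$-convexity constant of the norm. Hence **$\kappa\le C\log(2d)$ for every norm** (Pisier, 1989, Thm. 2.5 and Lemma 3.10). For $\ell_p$ with $1<p<\infty$, it is bounded in terms of $p$ alone.

**Problem Setting.** Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Two random variables are $(\varepsilon,\delta)$-*indistinguishable* if each gives every event probability at most $e^\varepsilon$ times that given by the other, plus $\delta$. An estimator is *private* if its outputs on any two datasets that differ in one point are $(\varepsilon,\delta)$-indistinguishable. Accuracy is measured on i.i.d. samples from $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$.

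**Budget-Constrained Allocation.** Suppose that we add noise with covariance proportional to $M$. A typical centered sample has $|\cdot|_M$-length $\sqrt{\operatorname{tr}(\Sigma M^{-1})}$, and the noise must be scaled to hide it. We therefore define the cost of the allocation $M$, and the optimal cost, by
$$\Phi(M)=w(M)\sqrt{\operatorname{tr}(\Sigma M^{-1})},\qquad\Gamma(\Sigma)=\min_{M\succ0}\Phi(M).$$
The cost is invariant under rescaling $M$. The minimum exists by compactness, since $\operatorname{tr}(\Sigma M^{-1})=1$ forces $M\succeq\Sigma$ and a bound on $w(M)$ bounds $M$.

For diagonal matrices, coordinate $i$ receives the budget share $\lambda_i\propto\sigma_i^2/M_{ii}$, and its noise variance is proportional to $\sigma_i^2/\lambda_i$. Equalizing these variances gives $\lambda_i\propto\sigma_i^2$. This is the rule of Saha et al., with $(n\varepsilon)^2$ in the role of $B$.

### 2.1 Objective and Performance Metric

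**Definition (Accuracy and Competitiveness).** An estimator is *$\alpha$-accurate at $\Sigma$* if $\mathbb P(\|\hat\mu-\mu\|\le\alpha)\ge0.9$ for every $\mu$. It is *$\varrho$-competitive* if it is $\varrho R(\Sigma)$-accurate at every $\Sigma\succ0$, where
$$R(\Sigma)=\frac{w(\Sigma)}{\sqrt n}+\frac{\Gamma(\Sigma)}{n\varepsilon}.$$

Our algorithms use a sufficiently large absolute constant $C_0$ and the parameters
$$m=\lfloor n/5\rfloor,\qquad L=\lceil C_0\log(1/\delta)/\varepsilon\rceil,\qquad\Lambda=\sqrt{\log n\,\log(1/\delta)}.$$
All upper bounds assume $m\ge8L$, that is, $n\gtrsim\log(1/\delta)/\varepsilon$.

From disjoint samples we form three lists of length $m$. The points $x_t$ are raw samples. Each $y_t$ and each $z_t$ is a difference of two samples divided by $\sqrt2$, and so has law $\mathcal N(0,\Sigma)$.

## 3 Warm-Up: Optimal Allocation with Known Covariance

We first turn any allocation $M$ into a private estimator. The procedure also hides small changes in $M$, measured by
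$$\Delta(M,M')=\big\|\log(M^{-1/2}M'M^{-1/2})\big\|_F.$$

> **Algorithm 1: TAILOR**$(M)$
>
> *Subroutine* TEST$(v)$, for a nonincreasing sequence $v(0),v(1),\ldots\ge0$. Its *score* is $\min\{L,\min_i(i+v(i))\}$. Draw $\zeta\in(0,L)$ with density proportional to $e^{-\varepsilon|\zeta-L/2|/100}$. Pass if the score is below $\zeta$.
>
> 1. For each integer $j$, run TEST on
> $$v_j(i)=\Big(\tfrac{3m}4-\#\big\{t:\big|\log|z_t|_M-j\big|\le8+i/L\big\}\Big)_+.$$
> If none passes, return $0$. Otherwise take the least passing $j$ and set $r=5e^{j+16}\sqrt{\log n}$.
> 2. Let $a_{st}=\log(|x_s-x_t|_M/r)$, with $\log0=-\infty$. Run TEST on $v(i)=\frac1m\#\{(s,t):a_{st}>i/L\}$. If it fails, return $0$.
> 3. Set $b_t=\frac1m\sum_s\min\{1,(a_{st}-1)_+\}$, $\ \omega_t=(1-2b_t)_+$ and $\tilde x=\sum_t\omega_tx_t/\sum_t\omega_t$.
> 4. Return a draw from $\mathcal N(\tilde x,\beta^2M)$, where $\beta=C_0r\sqrt{\log(1/\delta)}/(m\varepsilon)$.

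### 3.1 TAILOR: Algorithm Description

Step 1 finds the scale of the data in the geometry of $M$. At most 19 of its tests can pass, so it is a finite procedure. Step 2 checks that few pairs are far apart, and Step 3 downweights outliers.

The construction follows propose-test-release (Dwork and Lei, 2009). The weights are in the style of Tsfadia et al. (2022), and the gradually relaxed thresholds come from Brown et al. (2023).

### 3.2 Performance Analysis of Algorithm 1

**Lemma 1 (Guarantee for Any Allocation).**

(a) The outputs of TAILOR on two inputs are $(\varepsilon,\delta)$-indistinguishable if the inputs differ only in one $x_t$, only in one $z_t$, or only in allocations with $\Delta(M,M')\le1/L$.

(b) For fixed $M$ and Gaussian data, with probability at least $0.96$,
$$\|\hat\mu-\mu\|\le C\Big(\frac{w(\Sigma)}{\sqrt n}+\Lambda\frac{\Phi(M)}{n\varepsilon}\Big).$$

The proof is in App. A.1. Taking $M$ to minimize $\Phi$ gives the following.

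**Theorem 2 (Performance of TAILOR).** For every norm and every known $\Sigma$, there is a private estimator that is $\alpha$-accurate at $\Sigma$ with
$$\alpha=C\Big(\frac{w(\Sigma)}{\sqrt n}+\Lambda\frac{\Gamma(\Sigma)}{n\varepsilon}\Big).$$

Our lower bounds assume
$$\delta\,\big(d+\log(1/\delta)\big)\le\varepsilon. \tag{2}$$
This holds for $\delta$ polynomially small in $d/\varepsilon$, and such a choice affects the upper bounds only through logarithms.

**Theorem 3 (Optimality in Every Norm).** Assume (2). For every norm and every $\Sigma$, a private estimator that is $\alpha$-accurate at $\Sigma$ satisfies
$$\alpha\ge c\Big(\frac{w(\Sigma)}{\sqrt n}+\frac{\Gamma(\Sigma)}{\kappa\,n\varepsilon}\Big).$$

*Proof sketch.* Add to the estimator's error a faint Gaussian probe, shaped like the optimal allocation. If the error lies in a small ball of the norm, projecting onto that ball separates the probe from the error. This step uses the optimality condition of the allocation together with (1). A fingerprinting inequality shows that so faint a probe cannot be recovered from the error of a private estimator. The full proof is in App. A.3.

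**Remark 1 (Size of the Gap).** Thms. 2 and 3 differ by a factor $O(\kappa\Lambda)$. For fixed $1<p<\infty$, this factor has no explicit dependence on $d$.

## 4 Main Algorithm: Near-Optimal Allocation with Unknown Covariance

By Lemma 1, it suffices to learn an allocation that is stable in $\Delta$ and whose cost is within a constant factor of $\Gamma(\Sigma)$. We learn it directly, without estimating $\Sigma$.

The algorithm uses an *anchor* $M_0$ that depends only on the norm. Let $T_0$ maximize $\det T$ subject to $\ell(T)\le1$, and set $M_0=T_0T_0^\top$. This is the classical $\ell$-position of Lewis and of Figiel and Tomczak-Jaegermann (see Pisier, 1989, Ch. 3).

> **Algorithm 2: BLIND-TAILOR**
>
> 1. **Pilot.** With $\eta=L/m$, let $\hat M$ minimize over $M\succ0$
> $$\hat G(M)=\frac1m\sum_{t:\,y_t\ne0}\log|y_t|_M+\log w(M)+\eta\,\Delta(M,M_0)^2.$$
> 2. **Release.** Return TAILOR$(\hat M)$. The matrix $\hat M$ is not published.

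### 4.1 BLIND-TAILOR: Algorithm Description

**Key Algorithmic Ideas.** The first two terms of $\hat G$ estimate $\log\Phi(M)$. Averaging logarithms biases this estimate by a constant, which is harmless because a constant-factor allocation suffices. In exchange, every sample has bounded influence, however large it is. The penalty makes the objective strongly convex along the geodesics of $\Delta$, so $\hat M$ is stable on every dataset.

The objective is that of Tyler's (1987) scatter estimator, with $\log w(M)$ in place of the log-determinant. Geodesic convexity and regularization of Tyler's estimator are studied by Wiesel (2012) and by Dümbgen and Tyler (2016). The passage from strong convexity to stability and generalization follows Bousquet and Elisseeff (2002).

### 4.2 Performance Analysis of Algorithm 2

**Theorem 4 (Performance of BLIND-TAILOR).** For every norm, BLIND-TAILOR is private. At every $\Sigma$ it is $\alpha$-accurate with
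$$\alpha=C\Big(\frac{w(\Sigma)}{\sqrt n}+\Psi\,\Lambda\,\frac{\Gamma(\Sigma)}{n\varepsilon}\Big),\qquad\Psi=1+\frac{d\log(1/\delta)}{n\varepsilon}.$$
For the $\ell_p$ norm, $1\le p\le\infty$, with anchor $M_0=I/w(I)^2$, the same holds with
$$\Psi=\Big(1+\frac{\bar p\,d\log(1/\delta)}{n\varepsilon}\Big)^{1/\min\{p,2\}},\qquad\bar p=\min\{p,\log(3d)\}.$$

In particular, for $n\varepsilon\ge d\log(1/\delta)$, the first bound equals that of Thm. 2 up to an absolute constant.

*Proof.* We use three lemmas, proved in App. B. The first controls the effect of one sample.

**Lemma 5 (Stability of the Allocation).** The minimizer $\hat M$ exists and is unique. Changing one $y_t$ arbitrarily moves it by at most $1/L$ in $\Delta$.

Each sample enters at most one $x_t$, $y_t$ or $z_t$. Privacy therefore follows from Lemmas 1(a) and 5. The second lemma compares $\hat M$ with every fixed allocation.

**Lemma 6 (Cost of the Learned Allocation).** With probability at least $0.99$,
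$$\Phi(\hat M)\le6\inf_{M\succ0}\Phi(M)\,e^{\eta\Delta(M,M_0)^2}.$$

The optimal allocation may be far from the anchor. The third lemma shows that an inflated version of it is close.

**Lemma 7 (Inflated Allocation).** In both cases of the theorem,
$$\inf_{M\succ0}\Phi(M)\,e^{\eta\Delta(M,M_0)^2}\le C\,\Psi\,\Gamma(\Sigma).$$

Since $\hat M$ is independent of the $x_t$ and $z_t$, we may apply Lemma 1(b) conditionally on it. The total failure probability is at most $0.05$. ∎

### 4.3 Necessity of the Sample Threshold

**Theorem 8 (Price of Unknown Covariance).** Assume (2) and $n\varepsilon\ge1$. For every norm, a private $\varrho$-competitive estimator satisfies
$$\varrho\ge\frac c\kappa\max\Big\{1,\sqrt{\frac d{n\varepsilon}}\Big\}.$$

*Proof sketch.* Take a randomly rotated covariance with about $n\varepsilon$ large eigenvalues and a decaying tail. Its rate $R(\Sigma)$ is typically $O(1)$. Privacy forces any vector computed from the output to have nearly the same energy per dimension in consecutive eigenspaces. The noise needed in the leading eigenspace must therefore appear in all $d$ directions. The probe from Thm. 3 transfers this conclusion to the given norm. The full proof is in App. B.4.

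**Remark 2 (What Is Determined).** In every norm, the sample size at which a polylogarithmic competitive ratio becomes possible is $d/\varepsilon$, up to logarithms. For $\ell_p$ with $p\ge2$, the optimal ratio is $\tilde\Theta\big(1+\sqrt{d/(n\varepsilon)}\big)$ for all $n\gtrsim\log(1/\delta)/\varepsilon$. For other norms, we do not determine the exact ratio below the threshold.

## 5 Worked Examples

We compare allocations analytically in the $\ell_\infty$ norm, the worst-case error of Saha et al. Let
$$\Sigma_A=\operatorname{diag}(1,\tfrac1d,\dots,\tfrac1d),\qquad\Sigma_B=\mathbf 1\mathbf 1^\top+\tfrac1dI.$$
The table lists $\Phi(M)$ up to logarithms, using $w(M)=\tilde\Theta(\max_i\sqrt{M_{ii}})$.

| Covariance | Best diagonal $M$ | Euclidean rule $M=\Sigma^{1/2}$ | Mahalanobis rule $M=\Sigma$ | $\Gamma(\Sigma)$ |
|---|---|---|---|---|
| $\Sigma_A$ | $1$ | $d^{1/4}$ | $d^{1/2}$ | $1$ |
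| $\Sigma_B$ | $d^{1/2}$ | $1$ | $d^{1/2}$ | $1$ |
| $\Sigma_A\oplus\Sigma_B$ | $d^{1/2}$ | $d^{1/4}$ | $d^{1/2}$ | $1$ |

The last column is attained by $I$, by $\mathbf 1\mathbf 1^\top+I$, and by their direct sum. In the last row, each earlier rule loses a power of $d$ even when given $\Sigma$. BLIND-TAILOR attains the last column from $\tilde O(d/\varepsilon)$ samples without it.

## 6 Conclusions

Variance-adaptive allocation determines the cost of private Gaussian mean estimation in every norm, up to logarithms. A nearly optimal allocation can be learned and used privately from about $d/\varepsilon$ samples, and substantially fewer do not suffice.

**Future Directions.** *Logarithmic factors:* the gap $\kappa\Lambda$ remains, and we have treated only constant failure probability. *Computation:* the pilot step is a geodesically strongly convex program, whose running time we have not analyzed. *Small samples:* for $p<2$, the exact competitive ratio below the threshold is open.

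## References

- Antos, Grover, Szepesvári (2010). Active learning in heteroscedastic noise. *Theoret. Comput. Sci.*
- Aumüller, Lebeda, Nelson, Pagh (2023). PLAN: Variance-aware private mean estimation. arXiv:2306.08745.
- Bhatia (2007). *Positive Definite Matrices.*
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR.*
- Brown, Gaboardi, Smith, Ullman, Zakynthinou (2021). Covariance-aware private mean estimation without private covariance estimation. arXiv:2106.13329.
- Brown, Hopkins, Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC.*
- Cai, Wang, Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.
- Carpentier, Lazaric, Ghavamzadeh, Munos, Auer (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT.*
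- Dadush, Nikolov, Talwar, Tomczak-Jaegermann (2018). Balancing vectors in any norm. *FOCS.*
- Dagan, Jordan, Yang, Zakynthinou, Zhivotovskiy (2024). Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.
- Depersin, Lecué (2022). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. *PTRF.*
- Duchi, Haque, Kuditipudi (2023). A fast algorithm for adaptive private mean estimation. arXiv:2301.07078.
- Dümbgen, Tyler (2016). Geodesic convexity and regularized scatter estimators. Preprint.
- Dwork, Lei (2009). Differential privacy and robust statistics. *STOC.*
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- Gaucher, Linder, Smith, Ullman, Zakynthinou (2026). Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. *COLT.*
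- Kamath, Mouzakis, Singhal (2022). New lower bounds for private estimation and a generalized fingerprinting lemma. *NeurIPS.*
- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.*
- Nikolov, Tang (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS.*
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry.*
- Saha, Wagde, Kveton (2026). LLM-as-Judge on a budget. arXiv:2602.15481.
- Tsfadia, Cohen, Kaplan, Mansour, Stemmer (2022). FriendlyCore: Practical differentially private aggregation. *ICML.*
- Tyler (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*
- Wiesel (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*

# Supplementary Material

Two elementary facts are used repeatedly. First, let $Q=\sum_ia_ig_i^2$ with $a_i\ge0$ and $\sum_ia_i=1$. Then
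$$-1.3\le\mathbb E\log Q\le0,\quad\mathbb E\sqrt Q\ge0.79,\quad\mathbb P(Q>u)\le\sqrt2e^{-u/4},\quad\mathbb P(Q<u)\le2u^{1/4}. \tag{3}$$
These follow from Jensen's and Markov's inequalities, using $\mathbb E\log g_1^2>-1.3$, $\mathbb E|g_1|>0.79$, $\mathbb Ee^{g_1^2/4}=\sqrt2$ and $\mathbb E|g_1|^{-1/2}<2$.

Second, $e^{-\Delta}M\preceq M'\preceq e^\Delta M$ for $\Delta=\Delta(M,M')$. Hence, for $y\neq0$,
$$M\mapsto\log|y|_M\ \text{ and }\ M\mapsto\log w(M)\ \text{ are }\tfrac12\text{-Lipschitz in }\Delta. \tag{4}$$

## A Appendix for Section 3

### A.1 Proof of Lemma 1

Put $(\varepsilon',\delta')=(\varepsilon/50,\delta/50)$. Other primes refer to the second input.

**The test.** If $v(0)=0$, the test always passes. If the score is $L$, it always fails. If the score is below $L$, then $v(L)<L$, because $v$ is nonincreasing.

Scores that differ by at most 2 give $(\varepsilon',\delta')$-indistinguishable outcomes. Indeed, shifting $\zeta$ by at most 2 changes its density by a factor at most $e^{\varepsilon'}$, outside an end interval of length 2. That interval has mass at most $e^{-\varepsilon(L/2-2)/100}$, which is at most $\delta'$ for large $C_0$.

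Each change allowed in (a) moves every score by at most 2. Changing one point changes each $v_j(i)$ and $v(i)$ by at most 2. Changing $M$ moves each logarithm by at most $1/L$, by (4). So $v'(i+1)\le v(i)$ and $v(i+1)\le v'(i)$, and likewise for each $v_j$.

**Part (a), Step 1.** If $v_j$ has score below $L$, then more than $3m/4-L>m/2$ of the numbers $\log|z_t|_M$ lie within 9 of $j$. Two such integers differ by at most 18, so there are at most 19 of them. All but 38 tests therefore fail surely on both inputs. By composition, the outcomes of Step 1 are $(38\varepsilon',38\delta')$-indistinguishable.

**Part (a), Steps 2–4.** Fix $r$. If the score in Step 2 is $L$ on one input, the other input passes with probability at most $\delta'$. The outputs are then within total variation $\delta'$.

Otherwise, on each input, fewer than $mL$ ordered pairs have $a_{st}>1$. Hence $\sum_tb_t<L$ and
$$W:=\sum_t\omega_t\ge m-2L\ge3m/4.$$

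Consider the $m^2$ terms $\min\{1,(a_{st}-1)_+\}$. Changing one point alters at most $2m$ of them, each by at most 1. Changing $M$ alters fewer than $2mL$ of them, each by at most $1/L$. In both cases $\sum_t|b_t-b_t'|\le2$, so $\sum_t|\omega_t-\omega'_t|\le4$.

If $\omega_t>0$, more than half of the points are within $|\cdot|_M$-distance $e^2r$ of $x_t$. Thus the points of positive weight have diameter at most $2e^2r$ in their own metric. By (4), on both inputs they have diameter at most $41r$ in $|\cdot|_M$.

Each support has at least $3m/4$ indices, so the two share an index $t_0$ whose point is unchanged. Let $S=\sum_t\omega_t(x_t-x_{t_0})$. Then
$$|S-S'|_M\le(4+2)\,41r,\qquad|S'/W'|_M\le41r,\qquad|W-W'|\le4.$$
It follows that
$$|\tilde x-\tilde x'|_M=\Big|\frac{S-S'}W+\frac{S'}{W'}\cdot\frac{W'-W}W\Big|_M\le\frac{550r}m.$$
For large $C_0$, the Gaussian mechanism (Dwork and Roth, 2014, Thm. A.1) makes $\mathcal N(\tilde x,\beta^2M)$ and $\mathcal N(\tilde x',\beta^2M)$ $(\varepsilon',\delta')$-indistinguishable.

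Next compare $\mathcal N(\tilde x',\beta^2M)$ with $\mathcal N(\tilde x',\beta^2M')$. Under either law, its log-likelihood ratio against the other is distributed as
$$\tfrac12\sum_i\big[(e^{\theta_i}-1)g_i^2-\theta_i\big],\qquad|\theta|=\Delta(M,M')\le1/L.$$
The mean is at most $|\theta|^2/2$. By Bernstein's inequality, the ratio exceeds its mean by more than $C|\theta|\log(1/\delta')$ with probability at most $\delta'$. For large $C_0$, these two laws are therefore also $(\varepsilon',\delta')$-indistinguishable.

Including the test, Steps 2–4 cost at most $(3\varepsilon',4\delta')$. Composing with Step 1 gives $(41\varepsilon',42\delta')$, which proves (a).

**Part (b).** Let $\sigma^2=\operatorname{tr}(\Sigma M^{-1})$. By (3), each $\log|z_t|_M$ is within 7 of $\log\sigma$ with probability at least $0.9$. By Hoeffding's inequality, with probability at least $0.99$ this holds for at least $3m/4$ indices.

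On that event, the integer nearest to $\log\sigma$ passes, and every passing $j$ satisfies $|j-\log\sigma|\le16$. Hence
$$5\sigma\sqrt{\log n}\le r\le C\sigma\sqrt{\log n}.$$
By (3) and a union bound, with probability at least $0.99$ all pairs satisfy $|x_s-x_t|_M^2\le24\sigma^2\log n\le r^2$. Then Step 2 passes and $\tilde x$ equals the sample mean $\bar x$.

By Markov's inequality, each of the bounds $\|\bar x-\mu\|\le10w(\Sigma)/\sqrt m$ and $\|M^{1/2}g\|\le10w(M)$ holds with probability at least $0.99$. Substituting $\beta$ proves (b). ∎

### A.2 Tools for the Lower Bounds

Assume (2). The first lemma is the standard privacy step in fingerprinting arguments (Bun et al., 2014; Kamath et al., 2019; Cai et al., 2023).

**Lemma 9 (Small Correlation with One Sample).** Let $O$ be a private function of i.i.d. $Z_1,\dots,Z_n\sim\mathcal N(0,I_d)$. Suppose that for all $o$ and $z$,
$$\mathbb E\,\varphi(o,g)=0,\qquad\mathbb E|\varphi(o,g)|\le1,\qquad|\varphi(o,z)|\le1+|z|^2.$$
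Then $\mathbb E\,\varphi(O,Z_t)\le14\varepsilon$ for every $t$.

*Proof.* Let $O'$ be the output when $Z_t$ is replaced by an independent copy. The variables $Y=\varphi(O,Z_t)$ and $Y'=\varphi(O',Z_t)$ are $(\varepsilon,\delta)$-indistinguishable, and $\mathbb EY'_+=\mathbb EY'_-\le1/2$.

Put $T=1+2d+3\log(1/\delta)$. The bound $\mathbb P(|g|^2>2d+3u)\le e^{-u}$ (Laurent and Massart, 2000) gives $\mathbb E(1+|g|^2-T)_+\le3\delta$. Integrating tail probabilities over $[0,T]$ yields
$$\mathbb EY_+\le e^\varepsilon\,\mathbb EY'_++\delta T+3\delta,\qquad\mathbb EY_-\ge e^{-\varepsilon}\,\mathbb EY'_--\delta T-3\delta.$$
So $\mathbb EY\le\sinh\varepsilon+12\delta(d+\log(1/\delta))\le14\varepsilon$. ∎

From now on, draw $\mu\sim\mathcal N(0,\rho^2I)$ with $\rho=1+\sqrt d/(n\varepsilon)$. Denote the samples by $X_1,\dots,X_n$ and the error by $\nu=\hat\mu-\mu$. Draw an independent *probe* $h\sim\mathcal N(0,V)$ with $V\succ0$, and put $u=\nu+h$.

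**Lemma 10 (A Faint Probe Cannot Be Recovered).** If $\hat\mu$ is private and $F:\mathbb R^d\to\mathbb R^d$ is measurable with $|F|\le1$ and $|F|_\Sigma\le1$, then
$$\mathbb E\langle F(u),V^{-1}h\rangle\le15n\varepsilon.$$

*Proof.* With the samples and the output held fixed, $u$ is unchanged when $\mu$ and $h$ are shifted by the same vector. Make this substitution along coordinate $i$ in the integral defining $\mathbb EF_i(u)$, and differentiate at shift zero. Only Gaussian densities are differentiated. Summing over $i$ gives
$$\mathbb E\langle F(u),V^{-1}h\rangle=\sum_t\mathbb E\langle F(u),\Sigma^{-1}(X_t-\mu)\rangle-\rho^{-2}\,\mathbb E\langle F(u),\mu\rangle.$$
Conditionally on $(\mu,h)$, apply Lemma 9 with $Z_t=\Sigma^{-1/2}(X_t-\mu)$ and $\varphi=\langle\Sigma^{-1/2}F(u),z\rangle$. This bounds each summand by $14\varepsilon$. The last term has absolute value at most $\sqrt d/\rho\le n\varepsilon$. ∎

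**Lemma 11 (Accuracy Reveals the Probe).** Let $P\succ0$. Let $\pi(u)$ minimize $|P(u-v)|$ over $\|v\|\le\alpha$, and put $\hat h=u-\pi(u)$. If $\|\nu\|\le\alpha$, then
$$|P(\hat h-h)|^2\le2\alpha\|P^2h\|_*.$$

*Proof.* Projection onto a convex set gives $\langle u-\pi(u),P^2(\nu-\pi(u))\rangle\le0$. Since $\hat h-h=\nu-\pi(u)$, this rearranges to
$$|P(\hat h-h)|^2\le\langle P^2h,\pi(u)-\nu\rangle\le2\alpha\|P^2h\|_*.\qquad∎$$

We also use the following consequence of the triangle inequality. If $F=\hat\xi/|\hat\xi|$, with $F=0$ when $\hat\xi=0$, then for every $\xi$,
$$\langle F,\xi\rangle\ge\max\big\{|\xi|-2|\hat\xi-\xi|,\ -|\xi|\big\}. \tag{5}$$

### A.3 Proof of Theorem 3

Replacing the norm by $\|\Sigma^{1/2}\cdot\|$, we may assume $\Sigma=I$. This preserves $w(\Sigma)$, $\Gamma=\Gamma(\Sigma)$ and $\kappa$.

**Sampling term.** This part is classical (see Depersin and Lecué, 2022). The posterior of $\mu$ is Gaussian with covariance $I/(n+\rho^{-2})$. Anderson's inequality therefore gives $\mathbb P(\|g\|\le\alpha\sqrt{2n})\ge0.9$. The root mean square of a Gaussian norm is at most a constant times its median (Ledoux and Talagrand, 1991, Sec. 3.1). So $\alpha\ge c\,w(I)/\sqrt n$.

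**Optimality condition.** Let $P^{-1}$ be an optimal allocation, scaled so that $\operatorname{tr}P=1$. Put $T=P^{-1/2}$, so that $\ell(T)=\Gamma$. For any matrix $H$ and small $s>0$, the allocation $(T+sH)(T+sH)^\top$ costs at least $\Gamma$. Thus
$$\Gamma+s\,\ell(H)\ge\ell(T+sH)\ge\frac{\Gamma}{\|(T+sH)^{-1}\|_F}=\Gamma\big(1+s\operatorname{tr}(P^{3/2}H)\big)+o(s).$$
Hence $\operatorname{tr}(\Gamma P^{3/2}H)\le\ell(H)$ for all $H$, and (1) gives
$$\mathbb E\|P^{3/2}g\|_*\le\kappa/\Gamma. \tag{6}$$
Dadush et al. (2018) combine duality and $K$-convexity in a similar way for vector balancing.

**The probe.** Let $\tau=128\alpha\kappa/\Gamma$ and $h=\tau P^{-1/2}g$. With $\hat h$ from Lemma 11, put
$$\xi=Ph/\tau=P^{1/2}g,\qquad\hat\xi=P\hat h/\tau,\qquad F(u)=\hat\xi/|\hat\xi|.$$
The event $\mathcal E=\{\|\nu\|\le\alpha\}$ has probability at least $0.9$ and is independent of $g$. On $\mathcal E$, Lemma 11 gives $|\hat\xi-\xi|^2\le2\alpha\|P^{3/2}g\|_*/\tau$. By (3), (5) and (6),
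$$\mathbb E\langle F,\xi\rangle\ge0.8\,\mathbb E|\xi|-2\sqrt{\frac{2\alpha\kappa}{\tau\Gamma}}\ge0.63-\frac14\ge\frac13.$$
Since $V^{-1}h=\xi/\tau$, Lemma 10 gives $1/(3\tau)\le15n\varepsilon$. That is, $\alpha\ge\Gamma/(5760\,\kappa\,n\varepsilon)$. Averaging the two lower bounds proves the theorem. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 5

Any $M,M'\succ0$ can be written as $M=AA^\top$ and $M'=Ae^\Theta A^\top$ with $\Theta$ diagonal. Their midpoint $\bar M=Ae^{\Theta/2}A^\top$ obeys the semi-parallelogram law (Bhatia, 2007, Sec. 6.1):
$$\Delta(\bar M,M_0)^2\le\tfrac12\Delta(M,M_0)^2+\tfrac12\Delta(M',M_0)^2-\tfrac14\Delta(M,M')^2.$$

The other terms of $\hat G$ are midpoint convex. For the data terms, Cauchy–Schwarz in the coordinates $A^{-1}y$ gives $|y|_{\bar M}^2\le|y|_M\,|y|_{M'}$.

For $\log w$, fix $s>0$. The diagonal entries of $e^{\Theta/4}$ are at most those of $(sI+s^{-1}e^{\Theta/2})/2$. Monotonicity of $w$ and the triangle inequality for $\ell$ then give
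$$w(\bar M)=\ell(Ae^{\Theta/4})\le\tfrac12\big(s\,w(M)+s^{-1}w(M')\big).$$
Optimizing $s$ yields $w(\bar M)^2\le w(M)w(M')$. Altogether,
$$\hat G(\bar M)\le\tfrac12\hat G(M)+\tfrac12\hat G(M')-\tfrac\eta4\Delta(M,M')^2. \tag{7}$$

By (4), $\hat G(M)-\hat G(M_0)\ge\eta\Delta(M,M_0)^2-\Delta(M,M_0)$. So a minimizer $\hat M$ exists in the compact ball $\Delta(\cdot,M_0)\le1/\eta$. Taking $M'=\hat M$ in (7) and using $\hat G(\bar M)\ge\hat G(\hat M)$ gives
$$\hat G(M)-\hat G(\hat M)\ge\tfrac\eta2\Delta(M,\hat M)^2.$$
This proves uniqueness.

Now change one $y_t$, obtaining $\hat G'$ and $\hat M'$. By (4), $\hat G-\hat G'$ is $(1/m)$-Lipschitz. Applying the last display to both objectives and adding,
$$\eta\,\Delta(\hat M,\hat M')^2\le(\hat G-\hat G')(\hat M')-(\hat G-\hat G')(\hat M)\le\Delta(\hat M,\hat M')/m.$$
Hence $\Delta(\hat M,\hat M')\le1/(\eta m)=1/L$. ∎

### B.2 Proof of Lemma 6

For fixed $M$, let $G(M)=\mathbb E\hat G(M)$. All expectations below are finite, by (3), (4) and $\Delta(\hat M,M_0)\le1/\eta$.

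Let $y$ be a fresh draw, and let $\hat M^{(t)}$ be the minimizer when $y$ replaces $y_t$. By exchangeability, (4) and Lemma 5,
$$\mathbb E\log|y|_{\hat M}=\mathbb E\log|y_t|_{\hat M^{(t)}}\le\mathbb E\log|y_t|_{\hat M}+\frac1{2L}.$$
Averaging over $t$ gives
$$\mathbb EG(\hat M)\le\mathbb E\hat G(\hat M)+\frac1{2L}\le\inf G+\frac1{2L}.$$
The variable $G(\hat M)-\inf G$ is nonnegative. By Markov's inequality, it is at most 1 with probability at least $1-1/(2L)\ge0.99$.

By (3), every $M$ satisfies
$$\log\Phi(M)-0.65\le G(M)-\eta\Delta(M,M_0)^2\le\log\Phi(M).$$
On the event above, therefore,
$$\log\Phi(\hat M)\le1.65+\inf_M\big[\log\Phi(M)+\eta\Delta(M,M_0)^2\big].$$
Since $e^{1.65}<6$, the lemma follows. ∎

### B.3 Proof of Lemma 7

Scale an optimal allocation $M_\star$ so that $w(M_\star)=1$. Let $t_i^2$, with $t_i>0$, be the eigenvalues of $M_0^{-1}M_\star$. We first show that $\sum_it_i^q\le D$ for suitable $q\in[1,2]$ and $D$.

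*General norm.* Maximality of $T_0$ gives $\det(T_0+sH)\le(1+s\,\ell(H))^d\det T_0$ for $s>0$. Differentiating at zero,
$$\operatorname{tr}(T_0^{-1}H)\le d\,\ell(H)\quad\text{for all }H. \tag{8}$$
Take $H=M_\star^{1/2}O$ and maximize over orthogonal $O$. Since $\ell(H)=1$, we get $\sum_it_i\le d$.

*The $\ell_p$ norm, $p\ge2$.* Hölder's inequality gives $\operatorname{tr}M_\star=\mathbb E|M_\star^{1/2}g|^2\le d^{1-2/p}$. Also $w(I)^2\le C\bar p\,d^{2/p}$. So $\sum_it_i^2=w(I)^2\operatorname{tr}M_\star\le C\bar p\,d$.

*The $\ell_p$ norm, $p\le2$.* Here $w(I)\le d^{1/p}$. By Jensen's inequality,
$$\sum_it_i^p\le d\operatorname{tr}M_\star^{p/2}\le d\sum_i\big((M_\star)_{ii}\big)^{p/2}=d\,\frac{\mathbb E\|M_\star^{1/2}g\|_p^p}{\mathbb E|g_1|^p}\le2d.$$

In each case, set $s=(1+16\eta D)^{1/q}$ and $M=M_0+M_\star/s^2$. Then $w(M)\le2$ and $M\succeq M_\star/s^2$, so $\Phi(M)\le2s\,\Gamma(\Sigma)$.

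The inequality $\log(1+x)\le x^a/a$, with $a=q/4$, gives
$$\eta\,\Delta(M,M_0)^2=\eta\sum_i\log^2(1+t_i^2/s^2)\le16\eta D/s^q\le1.$$
Finally, $\eta\le C\log(1/\delta)/(n\varepsilon)$, so $s\le C\Psi$. ∎

### B.4 Proof of Theorem 8

Thm. 3 already gives $\varrho\ge c/\kappa$. Let $k=\lceil C_1n\varepsilon\rceil$ for a large absolute constant $C_1$. If $d<3k$, there is nothing more to prove, so assume $d\ge3k$.

Choose coordinates in which $T_0=I/\sqrt d$. By (8) and (1),
$$w(I)=\sqrt d,\qquad\mathbb E\|g\|_*\le\kappa\sqrt d. \tag{9}$$

**The instance.** Split the coordinates into blocks $B_0,\dots,B_J$, where $J=\lfloor\log_2(d/k+1)\rfloor-1\ge1$. Take $|B_j|=k2^j$ for $j<J$, which leaves $k2^J\le|B_J|<3k2^J$.

Let $D$ be diagonal with entries $4^{-j}$ on $B_j$, so that $\operatorname{tr}D^2\le\operatorname{tr}D\le6k$. Draw a Haar orthogonal matrix $U$, independent of $(\mu,h)$. With i.i.d. standard Gaussian $Z_t$, set
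$$X_t=\mu+UDZ_t,\qquad\Sigma=UD^2U^\top.$$
Let $\Pi$ be the orthogonal projection onto the columns of $U$ indexed by $B_0$.

**Lemma 12 (Private Vectors Are Flat).** Let $v\in\mathbb R^d$ be any measurable function of $(\hat\mu,\mu,h)$. With probability at least $0.99$,
$$|\Pi v|^2\le2(k/d)\,|v|^2.$$

*Proof.* Put $y=U^\top v$. Fix $j<J$, and write
$$B=B_j,\qquad B'=B_{j+1},\qquad b=|B|+|B'|,\qquad s_0=|B|/b\in[\tfrac17,\tfrac13].$$
Let $a=y_{B\cup B'}/|y_{B\cup B'}|$ and $s=|a_B|^2$, and let $\chi(s)=\tanh(\sqrt b\,(s-s_0))$. When $y_{B\cup B'}=0$, all integrands below, including $|s-s_0|$, are defined to be zero.

For $i\in B$ and $l\in B'$, put $f(y)=a_ia_l\chi(s)$. Let $\Omega$ have entries $\Omega_{il}=1$ and $\Omega_{li}=-1$, and zeros elsewhere. The rotation $e^{\theta\Omega}$ preserves $|y_{B\cup B'}|$, and
$$\frac{d}{d\theta}f(e^{\theta\Omega}y)\Big|_{\theta=0}=(a_l^2-a_i^2)\chi(s)+2a_i^2a_l^2\chi'(s).$$

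Write $\mathbb Ef(U^\top v)$ as an integral over $U$ and the samples. Given the samples, $\mu$ and $h$, the law of $v$ does not involve $U$. Replacing $U$ by $Ue^{\theta\Omega}$, both in $f$ and in the density of the samples, leaves the integral unchanged. At $\theta=0$, the log-density of $X_t$ has derivative
$$Z_t^\top D^{-1}\Omega DZ_t=-\tfrac{15}4Z_{t,i}Z_{t,l}.$$
We may differentiate under the integral, because $f$ and its derivative along the rotation are bounded. This gives
$$\mathbb E\big[(a_l^2-a_i^2)\chi(s)+2a_i^2a_l^2\chi'(s)\big]=-\tfrac{15}4\sum_t\mathbb E\big[\chi(s)\,a_ia_lZ_{t,i}Z_{t,l}\big].$$
Summing over $i\in B$ and $l\in B'$,
$$b\,\mathbb E[(s-s_0)\chi(s)]=\mathbb E[2s(1-s)\chi'(s)]+\tfrac{15}4\sum_t\mathbb E\big[\chi(s)\langle a_B,Z_{t,B}\rangle\langle a_{B'},Z_{t,B'}\rangle\big].$$
The first term on the right is at most $\sqrt b/2$. By Lemma 9, applied conditionally on $(U,\mu,h)$, the second is at most $53n\varepsilon$. Since $|s-s_0|\le(s-s_0)\chi(s)+1/\sqrt b$, we obtain
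$$\mathbb E|s-s_0|\le\frac{3}{2\sqrt b}+\frac{53n\varepsilon}b.$$

As $b\ge3k2^j$, these bounds sum over $j$ to at most $3/\sqrt k+36n\varepsilon/k$. This is at most $10^{-4}$ for large $C_1$. So, with probability at least $0.99$, the deviations $|s-s_0|$ sum to at most $0.01$.

On that event, let $A_j=|y_{B_j}|^2/|B_j|$. If $A_0=0$, the claim is trivial. Otherwise, by induction on $j$, every $A_j$ is positive and
$$\Big|\log\frac{A_j}{A_{j+1}}\Big|=\Big|\log\frac s{1-s}-\log\frac{s_0}{1-s_0}\Big|\le10\,|s-s_0|.$$
Hence $A_j\ge e^{-0.1}A_0$ for all $j$. Therefore $|v|^2\ge dA_0/2$, while $|\Pi v|^2=kA_0$. ∎

**The known-covariance rate is bounded.** For fixed $M$, rotation invariance and (9) give $\mathbb E\,w(UMU^\top)^2=\operatorname{tr}M$. Using the allocation $UDU^\top$, we get $\mathbb E\,\Gamma(\Sigma)\le\operatorname{tr}D\le6k$. Also $\mathbb E\,w(\Sigma)\le\sqrt{6k}$. Thus $\mathbb ER(\Sigma)\le C_2$ for an absolute constant $C_2$.

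Put $\alpha=100C_2\varrho$. By Markov's inequality and competitiveness, the event $\mathcal E=\{\|\nu\|\le\alpha\}$ has probability at least $0.89$.

**The probe.** Let $\tau=400\alpha\kappa/\sqrt d$ and $h=\tau g$. Define $\hat h$ by Lemma 11 with $P=I$, and put
$$\xi=\Pi g,\qquad\hat\xi=\Pi\hat h/\tau,\qquad F=\hat\xi/|\hat\xi|.$$
The vector $v=\hat h-h$ is a function of $(\hat\mu,\mu,h)$. Let $\mathcal F$ be the event of Lemma 12 for this $v$. On $\mathcal E\cap\mathcal F$, Lemmas 11 and 12 give
$$|\hat\xi-\xi|^2\le\frac{4k\alpha\|g\|_*}{d\,\tau}.$$

The variable $|\xi|^2$ is chi-squared with $k$ degrees of freedom and is independent of $\mathcal E$. Cauchy–Schwarz gives $\mathbb E\big[|\xi|\mathbf 1_{\mathcal F^c}\big]\le0.1\sqrt k$. By (3), (5) and (9),
$$\mathbb E\langle F,\xi\rangle\ge0.78\,\mathbb E|\xi|-0.2\sqrt k-4\sqrt{\frac{k\alpha\kappa}{\tau\sqrt d}}\ge0.2\sqrt k.$$

Given $U$, the vector $F$ is a function of $u$. It satisfies $|F|_\Sigma=|F|\le1$, because $D$ equals 1 on $B_0$. Moreover $\langle F,V^{-1}h\rangle=\langle F,\xi\rangle/\tau$. Applying Lemma 10 conditionally on $U$ gives $0.2\sqrt k/\tau\le15n\varepsilon$. Therefore
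$$\alpha\ge\frac{\sqrt{dk}}{30000\,\kappa\,n\varepsilon}\ge\frac c\kappa\sqrt{\frac d{n\varepsilon}}.$$
Since $\alpha=100C_2\varrho$, the theorem follows. ∎
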